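# A Short Proof of a Corrected Convergence Theorem for Inertial Projection Methods for Multivalued Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Izuchukwu and Shehu (2021) proposed two inertial projection methods for multivalued variational inequalities in $\mathbb{R}^N$. They assume that the mapping is continuous and locally bounded, that solutions exist and satisfy the Minty inequality, and that the inertial factors obey a condition of Attouch–Cabot type. We give a short, self-contained convergence analysis under these assumptions, based on one decreasing sum of two squares. Their main theorem is false as printed, because its proof tacitly takes the extrapolated points to be feasible. We prove that an infinite run converges to a solution if and only if the cuts have a common point and the extrapolated points approach the feasible set along a subsequence. This contains their theorem with the tacit hypothesis restored. With one additional projection and cut, which leave feasible runs unchanged, the conclusion holds from all starting points. For the second linesearch, we also need a stepsize bound, weaker than the one used in the original proof.

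**Keywords** Inertial methods · Multivalued variational inequalities · Projection-type methods · Lyapunov function · Armijo-type linesearch

## 1 Introduction

Let $C\subset\mathbb{R}^N$ be nonempty, closed and convex, and let $F:\mathbb{R}^N\rightrightarrows\mathbb{R}^N$ have nonempty values. The Multivalued Variational Inequality Problem (MVIP) asks for $x^*\in C$ and $u\in F(x^*)$ with

$$\langle u,y-x^*\rangle\ge 0\quad\forall y\in C. \tag{1}$$

We write $\Gamma$ for the set of such points $x^*$. The problem goes back to Browder (1965) and covers many optimization, complementarity and equilibrium models (see Facchinei and Pang 2003).

In many projection methods, monotonicity of $F$ can be replaced by the Minty condition

$$\langle u,y-x^*\rangle\ge0\quad\forall y\in C,\ u\in F(y),\ x^*\in\Gamma. \tag{2}$$

A linesearch, as in Iusem and Svaiter (1997), then yields a half-space, or *cut*, that separates the current point from $\Gamma$. For single-valued $F$, Ye and He (2015) retained all previous cuts and needed only one point $x^*$ satisfying the inequality in (2). Burachik and Díaz Millán (2020) and He et al. (2019) developed methods with accumulated cuts for multivalued mappings.

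Inertial methods, which originate with Polyak (1964), take each step from an extrapolated point $v_n=x_n+\theta_n(x_n-x_{n-1})$. Izuchukwu and Shehu (2021), cited below as IS, combined this extrapolation with accumulated cuts in their Algorithms 3.2 and 3.3, which we recall in Section 3. Their main result (IS, Theorem 4.12) asserts that the first method converges to a point of $\Gamma$ under Assumption 3.1 below. Their Theorem 5.3 asserts the same for the second. Related inertial methods for single-valued nonmonotone problems were studied by Tuyen et al. (2024).

The proof in IS follows Attouch and Cabot (2020). It uses a doubly indexed family of weights, a summation lemma, three successive estimates, and a separate argument for each linesearch. Shorter analyses of inertial iterations descend from Alvarez and Attouch (2001); see Maulén et al. (2024) and Cortild and Peypouquet (2025). For the present type of extrapolation, these analyses take $\{\theta_n\}$ nondecreasing, so they do not cover all the factors allowed in IS. They also need a further summation argument to show that the distances to a solution converge.

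The statement in IS needs a correction. Its proof uses $v_n\in C$ in Lemma 3.4, Remark 3.5 and inequality (42) of that paper, but the algorithm does not ensure this. **As printed, Theorem 4.12 of IS is false**, even for a monotone Lipschitz mapping on the line and feasible starting points (Example 6.1). We therefore prove the following, under Assumption 3.1 and, for the second linesearch, the parameter bound $\sigma\rho_1<2$.

- For the unchanged algorithms, we give a necessary and sufficient condition for an infinite run to converge to a solution (Theorem 4.3). It holds whenever all $v_n$ lie in $C$. Since the condition is necessary, no weaker additional hypothesis can repair the theorem.
- For a safeguarded algorithm, which agrees with the original ones while $v_n\in C$, we prove the full conclusion from arbitrary starting points (Theorem 5.1).

The proof is short for two reasons. First, the condition on $\{\theta_n\}$ implies a simple inequality between two consecutive weights, and this makes a sum of two squares decrease. Second, we show that the whole sequence converges before using anything about $F$. The linesearch then has to be examined only near the limit, and one argument covers both rules. Remark 4.4 identifies the earlier ideas on which this rests.

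Section 2 contains the preliminaries and Section 3 the methods. Sections 4 and 5 treat the original and safeguarded algorithms, respectively. Section 6 gives two examples, and Section 7 concludes.

## 2 Preliminaries

The projection $P_K$ onto a nonempty closed convex set $K$ is continuous and satisfies

$$\langle x-P_Kx,\;y-P_Kx\rangle\le0\quad\forall x\in\mathbb{R}^N,\ y\in K. \tag{3}$$

Let $\rho>0$, $u\in F(v)$ and $r=v-P_C(v-\rho u)$. Applying (3) with $K=C$ and $x=v-\rho u$ gives two implications:

$$r=0\ \Longrightarrow\ v\in\Gamma,\qquad\qquad v\in C\ \Longrightarrow\ \rho\langle u,r\rangle\ge\|r\|^2. \tag{4}$$

**Definition 2.1** The mapping $F$ is

- *outer-semicontinuous* if its graph is closed;
- *inner-semicontinuous* if, whenever $x_k\to x$ and $u\in F(x)$, there are $u_k\in F(x_k)$ with $u_k\to u$;
- *continuous* if it has both of these properties;
- *locally bounded* if every point has a neighborhood with bounded image.

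By compactness, a locally bounded mapping sends bounded sets to bounded sets.

The conditions of IS on the factors $\theta_n\in[0,1)$, numbered (8) and (14) there, are

$$t_n:=1+\sum_{l=n}^{\infty}\prod_{j=n}^{l}\theta_j<\infty\quad\forall n\ge1 \tag{5}$$

and, for some $\varepsilon\in(0,1)$ and all large $n$,

$$\theta_nt_{n+1}\big(1+\theta_n+[\theta_{n-1}-\theta_n]_+\big)\le(1-\varepsilon)(1-\theta_{n-1}). \tag{6}$$

Here $[a]_+=\max\{a,0\}$. We work with $s_n:=t_n-1\ge0$. By (5),

$$s_n=\theta_nt_{n+1}=\theta_n(1+s_{n+1}). \tag{7}$$

**Proposition 2.2** *Under (5) and (6), we have*

$$s_n+s_{n+1}\le1-\varepsilon^2\quad\text{for all large }n. \tag{8}$$

*Proof* For large $n$, (6) gives $s_n(1+\theta_{n-1})\le(1-\varepsilon)(1-\theta_{n-1})$. In particular, $\theta_n\le s_n\le1-\varepsilon$. Using (7) and the first inequality at index $n+1$, we get

$$s_n+s_{n+1}=\theta_n+(1+\theta_n)s_{n+1}\le\theta_n+(1-\varepsilon)(1-\theta_n)=1-\varepsilon(1-\theta_n)\le1-\varepsilon^2.\qquad\square$$

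## 3 Proposed Methods

The standing hypotheses are those of IS.

**Assumption 3.1**

(a) $C\subset\mathbb{R}^N$ is nonempty, closed and convex.

(b) $F:\mathbb{R}^N\rightrightarrows\mathbb{R}^N$ is continuous and locally bounded, with nonempty values.

(c) $\Gamma\ne\emptyset$ and (2) holds.

(d) $\theta_n\in[0,1)$ for all $n\ge1$, and (5) and (6) hold.

We first recall the two methods of IS, keeping their numbers.

**Algorithm 3.2** (IS)

**Step 0.** Take $x_0,x_1\in\mathbb{R}^N$, $\gamma,\sigma\in(0,1)$ and $0<\rho_0\le\rho_1<\infty$. Put $\tau(u,r):=\sigma\langle u,r\rangle$, $C_1=\mathbb{R}^N$ and $n=1$.

**Step 1.** Form $v_n=x_n+\theta_n(x_n-x_{n-1})$. Pick $u_n\in F(v_n)$ and a stepsize $\rho_n\in[\rho_0,\rho_1]$, and let

$$r_n=v_n-P_C(v_n-\rho_nu_n).$$

Stop if $r_n=0$.

**Step 2.** Let $\alpha_n$ be the largest number in $\{\gamma,\gamma^2,\dots\}$ such that, with $z_n=v_n-\alpha_nr_n$, some $w_n\in F(z_n)$ satisfies

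$$\langle w_n,r_n\rangle\ge\tau(u_n,r_n). \tag{9}$$

**Step 3.** For $n\ge2$, put $C_n=\{y:\langle w_n,y-z_n\rangle\le0\}$. Compute

$$x_{n+1}=P_{C_n^*}(v_n),\qquad C_n^*=C_1\cap\dots\cap C_n.$$

Increase $n$ by one and return to Step 1.

As in IS, $\rho_0$ and $\rho_1$ in parameter conditions denote the fixed bounds of Step 0.

**Algorithm 3.3** (IS) This is Algorithm 3.2 with $\tau(u,r):=\frac{\sigma}{2}\|r\|^2$.

Whenever this second choice of $\tau$ is used, we require $\sigma\rho_1<2$. The proof of Lemma 5.2 in IS uses the stronger bound $\sigma\rho_1<1$. If $\sigma\rho_1\ge2$, the linesearch may never end (Example 6.2).

The safeguarded method reads as follows.

**Algorithm 3.4** Proceed as in Algorithm 3.2 or 3.3, with two changes.

(i) After forming $v_n$, compute $\hat v_n=P_C(v_n)$. Use $\hat v_n$ in place of $v_n$ in the rest of Step 1 and in Step 2.

(ii) In Step 3, keep $x_{n+1}=P_{C_n^*}(v_n)$, but for $n\ge2$ put

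$$C_n=\{y:\ \langle w_n,y-z_n\rangle\le0,\ \ \langle v_n-\hat v_n,y-\hat v_n\rangle\le0\}.$$

Neither change has any effect when $v_n\in C$.

The next lemma shows that Step 2 is finite at a feasible point. It also bounds the accepted step from below near a feasible point with nonzero residual.

**Lemma 3.5** *Suppose that Assumption 3.1(a),(b) holds. Let $v\in C$, $u\in F(v)$, $\rho\in[\rho_0,\rho_1]$ and $r=v-P_C(v-\rho u)\ne0$. Then $\tau(u,r)>0$, and there is $\alpha\in\{\gamma,\gamma^2,\dots\}$ with the following property. If $(v_k,u_k,r_k)\to(v,u,r)$, then for all large $k$ some $w\in F(v_k-\alpha r_k)$ satisfies $\langle w,r_k\rangle>\tau(u_k,r_k)$.*

*Proof* By (4), $\langle u,r\rangle\ge\|r\|^2/\rho_1>0$. Hence $0<\tau(u,r)<\langle u,r\rangle$ for either choice of $\tau$.

Since $v-\gamma^jr\to v$, inner-semicontinuity gives points of $F(v-\gamma^jr)$ tending to $u$. So there are $\alpha=\gamma^j$ and $\bar w\in F(v-\alpha r)$ with $\langle\bar w,r\rangle>\tau(u,r)$. Since $v_k-\alpha r_k\to v-\alpha r$, inner-semicontinuity also gives points of $F(v_k-\alpha r_k)$ tending to $\bar w$. As $\tau$ is continuous, they satisfy the required strict inequality for large $k$. $\square$

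**Remark 3.6** Suppose that Assumption 3.1 holds and that Steps 1 and 2 are performed at a point of $C$. If $r_n\ne0$, then Step 2 is finite, by Lemma 3.5 with constant sequences. Moreover, $z_n$ is a convex combination of two points of $C$. Thus (2) gives

$$\Gamma\subset\{y:\langle w_n,y-z_n\rangle\le0\}.$$

## 4 Convergence Analysis for Algorithms 3.2 and 3.3

Inertia is handled entirely by the following lemma, in which $F$ plays no part.

**Lemma 4.1** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $\mathbb{R}^N$ with $K:=\bigcap_nK_n\ne\emptyset$. Suppose that Assumption 3.1(d) holds and that*

$$v_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{K_n}(v_n).$$

*Then $\{x_n\}$ and $\{v_n\}$ converge to the same point of $K$.*

*Proof* We consider only indices beyond which (8) holds, so that $0\le s_n\le1$. For $z\in K$, define

$$d_n=x_n-x_{n-1},\qquad p_n=x_n+s_nd_n,\qquad E_n(z)=\|p_n-z\|^2+s_n(1-s_n)\|d_n\|^2\ge0.$$

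By (7),

$$p_n-p_{n+1}=s_nd_n-(1+s_{n+1})d_{n+1}=(1+s_{n+1})(v_n-x_{n+1}).$$

Hence (3) gives $\langle p_n-p_{n+1},z-x_{n+1}\rangle\le0$, which is the same as

$$\|p_{n+1}-z\|^2-\|p_{n+1}-x_{n+1}\|^2\le\|p_n-z\|^2-\|p_n-x_{n+1}\|^2. \tag{10}$$

Here $\|p_{n+1}-x_{n+1}\|^2=s_{n+1}^2\|d_{n+1}\|^2$. Also, since $2\langle d_n,d_{n+1}\rangle\le\|d_n\|^2+\|d_{n+1}\|^2$,

$$\|p_n-x_{n+1}\|^2=\|s_nd_n-d_{n+1}\|^2\ge(1-s_n)\|d_{n+1}\|^2-s_n(1-s_n)\|d_n\|^2.$$

Substituting these two relations into (10), we obtain

$$E_{n+1}(z)+(1-s_n-s_{n+1})\|d_{n+1}\|^2\le E_n(z). \tag{11}$$

By (8), the coefficient of $\|d_{n+1}\|^2$ is at least $\varepsilon^2$. So $\{E_n(z)\}$ is nonincreasing, $\{p_n\}$ is bounded, and $d_n\to0$.

It follows that $\{x_n\}$ is bounded. Let $x^*$ be a cluster point. Each closed set $K_m$ contains every $x_n$ with $n>m$, so $x^*\in K$. The nonincreasing sequence $\{E_n(x^*)\}$ has a subsequence tending to $0$, and therefore tends to $0$. Thus $p_n\to x^*$. Since $d_n\to0$, we also have $x_n\to x^*$ and $v_n\to x^*$. $\square$

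It remains to identify the limit.

**Lemma 4.2** *Suppose that Assumption 3.1(a),(b) holds. Let $\{v_n\}$ be any sequence converging to a point $x^*\in C$, and let $u_n,\rho_n,r_n,\alpha_n,z_n,w_n$ be obtained from $v_n$ as in Steps 1 and 2. If $\langle w_n,x^*-z_n\rangle\le0$ for all $n\ge2$, then $x^*\in\Gamma$.*

*Proof* By local boundedness, the sequences $\{u_n\}$, $\{r_n\}$, $\{z_n\}$ and $\{w_n\}$ are bounded, in that order. Pass to a subsequence along which $u_n\to u$ and $\rho_n\to\rho$. Then $u\in F(x^*)$, because the graph is closed, and

$$r_n\to r:=x^*-P_C(x^*-\rho u).$$

Suppose that $r\ne0$. By Lemma 3.5, $\tau(u_n,r_n)\to\tau(u,r)>0$, and a fixed $\alpha>0$ passes the test (9) for all large $n$ in the subsequence. For these $n$ we have $\alpha_n\ge\alpha$, and so, eventually,

$$\alpha\,\tau(u_n,r_n)\le\alpha_n\langle w_n,r_n\rangle=\langle w_n,v_n-z_n\rangle\le\langle w_n,v_n-x^*\rangle.$$

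The left side has a positive limit and the right side tends to $0$, a contradiction. Hence $r=0$, and $x^*\in\Gamma$ by (4). $\square$

We can now prove the corrected form of Theorems 4.12 and 5.3 of IS.

**Theorem 4.3** *Suppose that Assumption 3.1 holds. Consider Algorithm 3.2, or Algorithm 3.3 with $\sigma\rho_1<2$.*

*(a) An infinite sequence $\{x_n\}$ generated by the algorithm converges to an element of $\Gamma$ if and only if*

$$\bigcap_{n\ge1}C_n\ne\emptyset\qquad\text{and}\qquad\liminf_{n\to\infty}\operatorname{dist}(v_n,C)=0. \tag{12}$$

*(b) If every extrapolated point $v_n$ lies in $C$, then all steps are well defined. Either the algorithm stops at a point $v_n\in\Gamma$, or $\{x_n\}$ converges to an element of $\Gamma$.*

*Proof* (a) Assume (12). By Lemma 4.1 with $K_n=C_n^*$, both $\{x_n\}$ and $\{v_n\}$ converge to some $x^*\in\bigcap_nC_n$. The second condition in (12) gives $x^*\in C$, and Lemma 4.2 gives $x^*\in\Gamma$.

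Conversely, let $x_n\to x^*\in\Gamma$. Then $v_n\to x^*\in C$. Each closed set $C_m$ contains a tail of $\{x_n\}$ and hence contains $x^*$. So (12) holds.

(b) By Remark 3.6, every linesearch is finite and every $C_n^*$ contains $\Gamma\ne\emptyset$. If the algorithm stops, then $v_n\in\Gamma$ by (4). Otherwise (12) holds and (a) applies. $\square$

**Remark 4.4** The ingredients have the following origins.

- The weights $t_n$ are those of Attouch and Cabot (2018, 2020).
- The point $p_n=x_{n-1}+t_n(x_n-x_{n-1})$ is the usual auxiliary point in the analysis of accelerated gradient methods (Nesterov 1983; Beck and Teboulle 2009).
- For constant $\theta_n=\theta$, we have $(1-\theta)E_n(z)=\|x_n-z\|^2-\theta\|x_{n-1}-z\|^2+2\theta\|d_n\|^2$. This is the energy of Alvarez and Attouch (2001), also used for variational inequalities by Shehu and Iyiola (2021).
- Measuring the distance to a cluster point that lies in all the cuts is the idea of Ye and He (2015).
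- Lemmas 3.5 and 4.2 rearrange a standard linesearch argument; compare Burachik and Díaz Millán (2020, Lemma 3.1 and Theorem 4.10 of the arXiv version).

The simplification comes from the reduction (8) and the estimate (11). The energy is visibly nonnegative, it decreases without any monotonicity of $\{\theta_n\}$, and its vanishing gives convergence directly.

**Remark 4.5** Condition (6) was used only through (8), so it may be replaced throughout by $\limsup_n(s_n+s_{n+1})<1$. For constant factors, this reads $\theta<1/3$.

In general the new condition is strictly weaker. Take $\theta_n=0$ for odd $n$ and $\theta_n=a\in[0,1)$ for even $n$. Then $s_n+s_{n+1}=a<1$, whereas (6) requires $a(1+a)<1$.

## 5 Convergence Analysis for Algorithm 3.4

The same lemmas apply to the safeguarded method, with no hypothesis on the iterates.

**Theorem 5.1** *Suppose that Assumption 3.1 holds, with $\sigma\rho_1<2$ if the second linesearch is used. Then Algorithm 3.4 is well defined for all $x_0,x_1\in\mathbb{R}^N$. Either it stops at a point $\hat v_n\in\Gamma$, or $\{x_n\}$ converges to an element of $\Gamma$.*

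*Proof* Since $\hat v_n\in C$, Remark 3.6 shows that each linesearch is finite and that $\Gamma$ satisfies the first inequality defining $C_n$. By (3), all of $C$ satisfies the second. Thus $\Gamma\subset C_n^*$ for every $n$, and the algorithm is well defined. If it stops, then $\hat v_n\in\Gamma$ by (4).

Otherwise, Lemma 4.1 shows that $\{x_n\}$ and $\{v_n\}$ converge to some $x^*\in\bigcap_nC_n$. Then $\hat v_n\to P_Cx^*$. Letting $n\to\infty$ in

$$\langle v_n-\hat v_n,x^*-\hat v_n\rangle\le0$$

gives $\|x^*-P_Cx^*\|^2\le0$. Hence $x^*\in C$ and $\hat v_n\to x^*$. Lemma 4.2, applied to $\{\hat v_n\}$, yields $x^*\in\Gamma$. $\square$

**Remark 5.2** Both parts of the safeguard are familiar devices. Projecting an extrapolated point before evaluating the operator occurs, for example, in Alves and Marcavillaca (2020). Supporting half-spaces of $C$ obtained from a projection are used by Censor et al. (2011). The cost here is one more projection onto $C$ and at most one more linear inequality per iteration.

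## 6 Numerical Examples

Both examples are computed exactly.

**Example 6.1** (Theorem 4.12 of IS fails as printed) Let $N=1$, $C=[0,\infty)$ and $F(x)=\{\max\{x,0\}\}$. This mapping is monotone and Lipschitz continuous, $\Gamma=\{0\}$, and (2) holds. Take

$$\theta_n=\tfrac14,\qquad\rho_n=1,\qquad\gamma=\tfrac9{10},\qquad\sigma=\tfrac1{20},\qquad x_0=x_1=1.$$

Then $t_n=4/3$ and (6) holds with $\varepsilon=1/3$. So Assumption 3.1 is satisfied.

Run Algorithm 3.2. For $n=1,2$, we have $v_n=u_n=r_n=1$. The first trial $\alpha_n=9/10$ is accepted, with $z_n=w_n=1/10$. Thus $x_2=1$, $C_2^*=(-\infty,1/10]$, $x_3=1/10$ and $v_3=-1/8$.

Whenever $v_n<0$, we have $u_n=0$ and $r_n=v_n\ne0$, so the algorithm does not stop. The first trial gives $z_n<0$ and $w_n=0$, which passes (9). Hence $C_n=\mathbb{R}$ and $x_{n+1}=v_n$. By induction, $v_n<0$ for all $n\ge3$, and

$$x_n=-\frac15+\frac3{10}\cdot4^{\,3-n}\qquad(n\ge3).$$

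The algorithm therefore generates an infinite sequence with limit $-1/5\notin\Gamma$.

On the same data, Algorithm 3.3 also reaches $v_3=-1/8$. Its test then reads $0\ge\sigma/128$, so its linesearch never ends. Algorithm 3.4, with either rule, stops at the solution $\hat v_3=0$.

**Example 6.2** (The stepsize bound for the second linesearch) Let $C=\mathbb{R}$, $F(x)=\{x\}$ and $\rho_n=\rho$ for all $n$. At any $v_n\ne0$, we have $r_n=\rho v_n$, and the test of Algorithm 3.3 becomes

$$1-\alpha\rho\ge\frac{\sigma\rho}{2}.$$

If $\sigma\rho\ge2$, no $\alpha>0$ passes it. So the constant $2$ in the bound $\sigma\rho_1<2$ cannot be increased.

## 7 Conclusion

The convergence analysis of the methods of Izuchukwu and Shehu reduces to the energy inequality (11) and one limiting argument for the linesearch. Their main theorem does not hold as printed. Under their standing assumptions, with $\sigma\rho_1<2$ for the second linesearch, an infinite run converges to a solution exactly when (12) holds. This includes the case of feasible extrapolated points, which their proof treats. Under the same assumptions, the safeguarded method stops at a solution or converges to one from every pair of starting points.
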